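# A SHORT PROOF OF THE HIGHER-ORDER NECESSARY CONDITION OF FURUKAWA AND YOSHINAGA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Furukawa and Yoshinaga gave a necessary condition of order $n$ for a local minimum of $f(x)$ subject to $g(x)\in B$, $x\in Q$, where $f$ and $g$ are $n$-times Neustadt differentiable mappings on a Banach space. We prove their theorem at full strength in one paragraph, from the definitions alone. We also give a short direct proof of their second-order criterion for nonlinear Tchebycheff approximation with nonzero error. Their regularity condition is replaced by a strictly weaker one, namely that some step along the linearized direction does not increase the norm of the error.

## 1. Introduction

Necessary conditions in the style of Dubovitskii and Milyutin [3] say that, at a local minimum, no variation can both decrease the objective and respect all the constraints. Hoffmann and Kornstaedt [6] expressed this principle at higher orders by means of variational sets. Furukawa and Yoshinaga [4] combined these sets with a higher-order version of a derivative of Neustadt [9]. Their main result is [4, Theorem 5.2]. Its relation to the conditions of Ben-Tal and Zowe was examined by Mikołajczyk and Studniarski [8]. For later work on higher-order conditions, see Studniarski [11], Penot [10] and Gorokhovik [5].

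Let $X$ and $Y$ be real Banach spaces, $\hat Q\subset X$ an open set, $Q\subset\hat Q$, and $B\subset Y$. Given $f:\hat Q\to R$ and $g:\hat Q\to Y$, the problem is

$$
\text{minimize } f(x)\quad\text{subject to}\quad g(x)\in B,\ \ x\in Q. \tag{$\mathcal P$}
$$

The proof in [4] argues by contradiction. It takes a sequence in $Q$, forms two auxiliary sequences of difference quotients, identifies their limits, and follows them through five integer thresholds. The proof in Section 3 needs none of these constructions. We substitute

$$
x=x_0+tx_1+\dots+t^{n-1}x_{n-1}+t^ny
$$

and read every hypothesis as a statement about the single limit $(t,y)\to(0+,h)$. The set $Q$ enters only at the last step.

The gain is one of economy, and no new principle is claimed. Passing from conditions on derivatives to variations that are admissible for all nearby parameters belongs to the method of [3] and [6]. The treatment of tangency by filters instead of sequences goes back at least to Dolecki [2]. Our detailed comparison is with [4]. We have not seen the full texts of [6], [8], [10] and [11], and cannot exclude that an equally brief argument occurs in one of them.

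The saving is larger in the application to Tchebycheff approximation. The second-order criterion [4, Theorem 7.2] is obtained there from the main theorem, a representation of variational sets by Dini derivatives, and two differentiation theorems for maximum type functionals. In Section 4 we derive it from one inequality. No result of [4], or of any other paper, is used in our proofs.

## 2. Higher-order Variational Sets and Derivatives

This section only recalls the definitions of [4]. For a list $\mathbf a=(a_0,\dots,a_{n-1})$ of points of a normed space $Z$, we abbreviate

$$
\mathbf a[t,z]=\sum_{i=0}^{n-1}t^ia_i+t^nz\qquad(t>0,\ z\in Z).
$$

DEFINITION 2.1. The variational sets of $S\subset Z$ are

$$
F(S;\mathbf a)=\{h\mid \mathbf a[t,z]\in S\text{ for all sufficiently small }t>0\text{ and }\|z-h\|\}, \tag{2.1}
$$

$$
T(S;\mathbf a)=\{h\mid \mathbf a[\lambda_k,h_k]\in S\text{ for some sequences }\lambda_k\downarrow0,\ h_k\to h\}. \tag{2.2}
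$$

In (2.1) it is meant that one $\delta>0$ serves for all $0<t<\delta$ and $\|z-h\|<\delta$. In [4] both sets are declared to be $Z$ if $a_0\in\operatorname{int}S$, and to be empty if $a_0\notin\operatorname{cl}S$. The formulas above give the same values, since $\mathbf a[t,z]\to a_0$ as $(t,z)\to(0+,h)$.

DEFINITION 2.2. Let $\psi:\hat Q\to Z$, $x_0\in\hat Q$ and $\mathbf x=(x_0,\dots,x_{n-1})$. The Neustadt derivatives of $\psi$ are defined by induction on $n$ as

$$
\psi^{(n)}(\mathbf x;h)=\lim_{(t,y)\to(0+,h)}\frac1{t^n}\Big[\psi(\mathbf x[t,y])-\sum_{i=0}^{n-1}t^i\psi_i\Big], \tag{2.3}
$$

where $\psi_0=\psi(x_0)$ and $\psi_i=\psi^{(i)}(x_0,\dots,x_{i-1};x_i)$. We call $\psi$ *$n$-times Neustadt differentiable at $x_0$* if the limits of orders $1,\dots,n$ exist for all choices of the directions.

Put $\boldsymbol\psi=(\psi_0,\dots,\psi_{n-1})$, and let $z$ denote the quotient in (2.3). Then (2.3) reads

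$$
\psi(\mathbf x[t,y])=\boldsymbol\psi[t,z],\qquad z\to\psi^{(n)}(\mathbf x;h)\ \text{ as }(t,y)\to(0+,h). \tag{2.4}
$$

The lists belonging to $f$ and $g$ are written $\mathbf f$ and $\mathbf g$.

## 3. Higher-order Necessary Optimality Conditions

Let $R_-=\{r\in R\mid r<0\}$. The following is [4, Theorem 5.2], and its case $n=1$ is [4, Theorem 5.1].

THEOREM 3.1. *Let $x_0$ be a local minimum solution of $(\mathcal P)$, and let $f$ and $g$ be $n$-times Neustadt differentiable at $x_0$. Then, whatever $x_1,\dots,x_{n-1}\in X$ may be, no $h\in X$ satisfies all of*

$$
f^{(n)}(\mathbf x;h)\in F(f(x_0)+R_-;\mathbf f), \tag{3.1}
$$

$$
g^{(n)}(\mathbf x;h)\in F(B;\mathbf g), \tag{3.2}
$$

$$
h\in T(Q;\mathbf x). \tag{3.3}
$$

PROOF. Let $h$ satisfy (3.1) and (3.2), and let $(t,y)\to(0+,h)$. By (2.4), $g(\mathbf x[t,y])=\mathbf g[t,z]$ with $z\to g^{(n)}(\mathbf x;h)$, so by (3.2) and (2.1) eventually $g(\mathbf x[t,y])\in B$. In the same way (3.1) gives eventually $f(\mathbf x[t,y])<f(x_0)$. Since $\mathbf x[t,y]\to x_0$, local minimality forces eventually $\mathbf x[t,y]\notin Q$. By (2.2), $h\notin T(Q;\mathbf x)$. $\square$

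Here "eventually" has its usual meaning for the limit taken: for all $0<t<\delta$ and $\|y-h\|<\delta$, with some $\delta>0$. The points $\mathbf x[t,y]$ eventually lie in the domain $\hat Q$, because it is open and contains $x_0$.

REMARK 3.1. In the variables $(t,y)$, membership in $F$ is an interior condition, membership in $T$ is a closure condition, and (2.4) is continuity at $(0,h)$. The order $n$ affects only the change of variables, which is why one argument serves for every order.

REMARK 3.2. The proof does not use completeness of $X$ and $Y$, or the assumption $\operatorname{int}B\ne\emptyset$ made in [4]. Of the differentiability hypothesis it uses only (2.4), for the given $\mathbf x$ and $h$.

## 4. Nonlinear Tchebycheff Approximation

Let $\Omega$ be a nonempty compact metric space, and give $C(\Omega)$ the maximum norm. For $\phi:\hat Q\to C(\Omega)$ and $b\in C(\Omega)$, consider the problem

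$$
\text{minimize }\|\phi(x)-b\|\quad\text{subject to}\quad x\in Q. \tag{4.1}
$$

Throughout this section $x_0$ is a local minimum solution of (4.1) at which $\phi$ is twice Neustadt differentiable. As in [4], the error $e=\phi(x_0)-b$ is assumed to be nonzero. For $x_1\in X$ we put

$$
r=\|e\|,\qquad \theta_s=\operatorname{sgn}e(s),\qquad u=\phi^{(1)}(x_0;x_1),
$$

$$
E=\{s\in\Omega\mid |e(s)|=r\},\qquad K=\{s\in\Omega\mid u(s)=0\}.
$$

The proof below uses the classical device, familiar from the Kolmogoroff criterion, of following the points at which the perturbed error attains its norm.

THEOREM 4.1. *Suppose that*

$$
\|e+\mu u\|\le\|e\|\quad\text{for some }\mu>0. \tag{4.2}
$$

*Then for every $h\in T(Q;x_0,x_1)$ the set $E\cap K$ is nonempty and*

$$
\max_{s\in E\cap K}\theta_s\,\phi^{(2)}(x_0,x_1;h)(s)\ge0. \tag{4.3}
$$

PROOF. Put $w=\phi^{(2)}(x_0,x_1;h)$. By (2.2), (2.4) and local minimality, there are $\lambda_k\downarrow0$ and $w_k\to w$ with $\lambda_k\le\mu$ and $\|e+\lambda_ku+\lambda_k^2w_k\|\ge r$. Let $s_k$ be a point where this norm is attained. Passing to a subsequence, we have $s_k\to s$ and a fixed sign $\sigma=\pm1$ such that

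$$
r\le\sigma e(s_k)+\lambda_k\sigma u(s_k)+\lambda_k^2\sigma w_k(s_k). \tag{4.4}
$$

Note that $w_k(s_k)\to w(s)$. We let $k\to\infty$ in (4.4) in three ways.

(i) Directly, we get $\sigma e(s)\ge r$. Hence $s\in E$ and $\sigma=\theta_s$.

(ii) Using $\sigma e(s_k)\le r$ and dividing by $\lambda_k$, we get $\sigma u(s)\ge0$. By (i) and (4.2), also $r+\mu\sigma u(s)\le r$. Hence $s\in K$.

(iii) By (4.2) and convexity of the norm, $\sigma e(s_k)+\lambda_k\sigma u(s_k)\le r$. Using this and dividing by $\lambda_k^2$, we get $\sigma w(s)\ge0$. $\square$

The next statement contains [4, Theorem 7.2]. That theorem assumes in addition that $x_1\in T(Q;x_0)$ and $\max_{s\in E}\theta_su(s)=0$.

COROLLARY 4.1. *Suppose that the following condition of [4] holds.*

(D) *There are $\lambda_0>0$ and a neighborhood $V$ of $u$ such that $\theta_su(s)\le0$ whenever $|e+\lambda v|$ attains its maximum at $s$ for some $0\le\lambda<\lambda_0$ and $v\in V$.*

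*Then (4.3) holds for every $h\in T(Q;x_0,x_1)$.*

PROOF. Take $0<\mu<\lambda_0$ with $\mu\|u\|\le r$, and let $|e+\mu u|$ attain its maximum at $s$. By (D), $e(s)u(s)\le0$. Therefore

$$
\|e+\mu u\|=|e(s)+\mu u(s)|\le\max\{|e(s)|,\ \mu|u(s)|\}\le r,
$$

and Theorem 4.1 applies. $\square$

REMARK 4.1. Condition (4.2) is strictly weaker than (D). Let $\Omega=[0,1]$, $e(s)=1-s^2$ and $u(s)=s^2$. Then (4.2) holds with $\mu=1$. For $v(s)=s^2+\varepsilon s$ and small $\lambda,\varepsilon>0$, the function $|e+\lambda v|$ attains its maximum at $s=\lambda\varepsilon/(2-2\lambda)\in(0,1)$. There $\theta_su(s)>0$, so (D) fails.

REMARK 4.2. Take $x_1=0$. Then $u=0$, so (4.2) holds and $K=\Omega$. Replacing $t^2$ by $t$ in the definitions shows that $T(Q;x_0,0)=T(Q;x_0)$ and $\phi^{(2)}(x_0,0;h)=\phi^{(1)}(x_0;h)$. Thus Theorem 4.1 also contains the first-order criterion [4, Theorem 7.1].

REMARK 4.3. Without a hypothesis such as (4.2), second-order conditions for problems of this kind involve an extra term, the envelope-like effect of Kawasaki [7]. It is familiar in the smooth theory that this term can be dropped along directions that stay in the convex constraint set (see [1]). Condition (4.2) says that $u$ is such a direction at $e$ for the ball of radius $r$.

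## References

[1] BONNANS, J. F. and SHAPIRO, A.: *Perturbation analysis of optimization problems*. Springer, New York, (2000).

[2] DOLECKI, S.: *Tangency and differentiation: some applications of convergence theory*. Ann. Mat. Pura Appl., 130 (1982), 223–255.

[3] DUBOVITSKII, A. Y. and MILYUTIN, A. A.: *The extremum problem in the presence of constraints*. Dokl. Akad. Nauk SSSR, 149 (1963), 759–762.

[4] FURUKAWA, N. and YOSHINAGA, Y.: *Higher-order variational sets, variational derivatives and higher-order necessary conditions in abstract mathematical programming*. Bull. Inform. Cybernet., 23 (1988), 9–40.

[5] GOROKHOVIK, V. V.: *High order tangent vectors to sets with applications to constrained optimization problems*. arXiv:2208.05235, (2022).

[6] HOFFMANN, K. H. and KORNSTAEDT, H. J.: *Higher-order necessary conditions in abstract mathematical programming*. J. Optim. Theory Appl., 26 (1978), 533–568.

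[7] KAWASAKI, H.: *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*. Math. Programming, 41 (1988), 73–96.

[8] MIKOŁAJCZYK, L. and STUDNIARSKI, M.: *Higher-order necessary optimality conditions for extremum problems in topological vector spaces*. Topol. Methods Nonlinear Anal., 15 (2000), 129–139.

[9] NEUSTADT, L. W.: *An abstract variational theory with applications to a broad class of optimization problems I, general theory*. SIAM J. Control, 4 (1966), 505–527.

[10] PENOT, J.-P.: *Higher-order optimality conditions and higher-order tangent sets*. SIAM J. Optim., 27 (2017), no. 4, doi:10.1137/16M1100551.

[11] STUDNIARSKI, M.: *Higher-order necessary optimality conditions in terms of Neustadt derivatives*. Nonlinear Anal., 47 (2001), 363–373.
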